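# PUATE without the Propensity Score: Sharp Identification and Efficient ATE Estimation under an Unknown Prognostic Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some treated units are labeled and no control unit is, existing efficient estimators of the average treatment effect (ATE) treat the propensity score as known. This study removes that requirement without modeling the treatment effect. Suppose that the conditional means of $q$ features of the untreated outcome lie in an unknown set of dimension $k$, as they do in any smooth regression model with $k$ covariate-dependent parameters. The propensity score and the labeling probability may be arbitrary. With $d$ continuous covariates, we prove that the ATE is identified for almost every treated regression function if $k<\min\{d,q-1\}$, and that otherwise no nonzero ATE is identified. If labels are selected completely at random, the threshold becomes $k<\min\{d,q\}$. Under relevance and regularity conditions, we derive the semiparametric efficiency bound in closed form and construct a $\sqrt n$-consistent estimator that attains it. Its inputs are regressions of observed variables only.

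## 1 Introduction

An average treatment effect (ATE) is normally estimated by comparing units known to be treated with units known to be untreated. Many data sets contain no unit of the second kind. A pharmacy record, for example, shows that a patient obtained a drug, but a patient without a record may have obtained it elsewhere. Such data consist of positive and unlabeled (PU) units.

Kato, Kozai and Inokuchi (2025) formulated ATE estimation from PU data and named it PUATE. Their efficiency theory takes the propensity score as known. Lee and Choi (2026) allow labeling to depend on covariates. They need an $o_p(n^{-1/2})$ estimate of the propensity score for efficiency, and a parametric model for it otherwise. These requirements are strong, because the propensity score is the regression of an unobserved variable. It is not identified even when labels are selected completely at random.

**Content of this study.** We show that dimension reduction in the *untreated* outcome can replace knowledge of the propensity score. The form of the reduction need not be known, and a reduction by one dimension is enough.

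The argument is geometric. At each covariate value, the data determine a line containing the untreated mean vector, but not its position on the line. Two units with the same untreated distribution and different responses to treatment give two lines that cross at this vector. We do not know which units to pair. We can, however, look for the place where the whole family of lines contracts to a set of dimension $k$, and we prove that there is generically only one such place.

The contributions are:

- rank criteria for identification and non-identification (Theorem 3.2);
- the exact threshold for generic identification, with and without completely random labeling (Theorem 3.3);
- all influence functions and the efficiency bound when the propensity score is unknown (Lemma 4.3 and Theorem 4.4);
- an estimator that attains the bound, with nuisance rate requirements approaching $n^{-1/4}$ (Theorem 4.8).

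Section 2 states the problem, Section 3 studies identification, and Section 4 studies estimation. Section 5 covers the case-control setting. Related work is in Appendix A and proofs are in Appendices B–D.

## 2 Problem setting

### 2.1 Potential outcomes and parameter of interest

Each unit has covariates $X$ and integrable potential outcome vectors $W(1),W(0)\in\mathbb R^q$. The outcome of interest is $Y(j)=\ell^\top W(j)$ for a known $\ell\ne0$. The vector may consist of transformations of a single outcome, such as $(Y,Y^2,Y^3)$, or may include secondary outcomes. Let $F_j(\cdot\mid x)$ be the conditional law of $W(j)$, and write
$$a(x)=\mathbb E[W(1)\mid X=x],\qquad b(x)=\mathbb E[W(0)\mid X=x],\qquad \tau(x)=\ell^\top\{a(x)-b(x)\}.$$
The target is $\tau_0=\mathbb E[\tau(X)]$ under the true law $P_0$.

### 2.2 Censoring setting

Let $D\in\{0,1\}$ be the unobserved treatment and $O\in\{0,1\}$ the label, with $O\le D$. We observe $n$ i.i.d. copies of $(X,O,W)$, where $W=W(D)$. Define
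$$e(x)=\mathbb P(D=1\mid X=x),\qquad \pi(x)=\mathbb P(O=1\mid X=x),\qquad \gamma=e/\pi .$$
Thus $e$ is the propensity score and $1/\gamma$ is the probability that a treated unit is labeled. Labels are *selected completely at random* (SCAR) if $\gamma$ is assumed constant. We call the general case *selected at random* (SAR).

**Assumption 2.1 (Unconfoundedness and common support).** $(W(1),W(0))$ is independent of $(D,O)$ given $X$. For some $\kappa>0$, each of $\pi$, $e-\pi$ and $1-e$ is at least $\kappa$.

Given $X$, the observed law therefore has labeled part $\pi F_1$ and unlabeled part $(e-\pi)F_1+(1-e)F_0$.

### 2.3 Unknown prognostic index

Fix an integer $k\ge1$. We say that a random vector *has dimension at most $k$* if it lies almost surely in a Borel set of Hausdorff dimension at most $k$.

**Assumption 2.2 (Prognostic index).** $b(X)$ has dimension at most $k$.

This holds whenever $b$ is a locally Lipschitz function of some measurable index in $\mathbb R^k$, such as a prognostic score (Hansen, 2008). Neither the function nor the index has to be known. Regressions with independent additive noise, generalized linear models with fixed dispersion, transformation models and ordered choice models have $k=1$. Location–scale regressions have $k=2$.

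The model consists of all laws satisfying Assumptions 2.1 and 2.2, together with SCAR when it is imposed. The ATE is *identified* at $P_0$ if all laws in the model with the same observed distribution have the same ATE.

**Notation.** The Jacobian of $f$ is $\partial f$, the Euclidean norm is $|\cdot|$, and the $L_2(P_0)$ norm is $\|\cdot\|$. We often omit the argument $X$.

## 3 Identification of the ATE

### 3.1 Lines and separation

Define
$$\Phi(x,\lambda)=a(x)+\lambda\{b(x)-a(x)\}.$$
The data identify $a=\mathbb E[W\mid X,O=1]$ and $\mathbb E[W\mid X]-a=(1-e)(b-a)$. Hence an observationally equivalent law with propensity score $e'$ has
$$b'=\Phi(X,\lambda),\qquad \tau'=\lambda\tau,\qquad \lambda=\frac{1-e}{1-e'}>0. \tag{1}$$
Under SCAR, $e'=te$ for a constant $t$ with $\operatorname{ess\,sup}te<1$, so $\lambda$ equals $\lambda_t=(1-e)/(1-te)$.

We call $P_0$ *separated* if, for every measurable $\lambda(X)>0$,
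$$\Phi(X,\lambda(X))\text{ has dimension at most }k\quad\Longrightarrow\quad \Phi(X,\lambda(X))=b(X)\ \text{ a.s.}$$
Under SCAR, this is required only of the functions $\lambda_t$. By (1), separation identifies $\tau(\cdot)$ and $\tau_0$. It also identifies $e$ and $F_0$ wherever $a\ne b$.

The next assumption concerns the true law only. Competing laws need not be smooth.

**Assumption 3.1 (Continuous covariates).** There is a vector $Z=Z(X)$, distributed with a positive density on an open set $\mathcal Z\subset\mathbb R^d$, such that $a$ and $b$ are $C^1$ functions of $Z$.

The vector $Z$ may be $X$ itself or an unknown function of it. Regard $\Phi$ as a function of $(z,\lambda)$, and put
$$\partial\Phi=\big[(1-\lambda)\partial a+\lambda\,\partial b,\ \ b-a\big],\qquad \rho(z)=\max_{\lambda\in\mathbb R}\operatorname{rank}\partial\Phi(z,\lambda).$$
The number $\rho$ measures the dimension swept out by the lines.

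### 3.2 Rank criteria and the sharp threshold

**Theorem 3.2 (Rank criteria).** Consider the SAR model, and suppose that Assumptions 2.1, 2.2 and 3.1 hold.

1. If $\rho\le k+1$ on an open set on which $\tau\not\equiv0$, the ATE is not identified.
2. Suppose that $\rho(Z)\ge k+2$ a.s. on $\{a\ne b\}$. Then there are sets $\mathcal T(z)$ of at most $k+1$ points such that every observationally equivalent law in the model has $\tau'(X)\in\mathcal T(Z)$ a.s.
3. $P_0$ is separated if, a.s. on $\{a\neq b\}$, either $\rho\ge2k+2$, or
$$\rho\ge k+2\quad\text{and}\quad \operatorname{rank}[\partial a,\partial b,b-a]=\operatorname{rank}\partial a+\operatorname{rank}\partial b+1. \tag{2}$$

The finite ambiguity in part 2 is exceptional, even at the smallest possible $d$ and $q$. Let $\mathcal Q$ be the finite-dimensional space of polynomial maps $\mathbb R^d\to\mathbb R^q$ of degree at most three.

**Theorem 3.3 (Sharp threshold).** Suppose that Assumptions 2.1, 2.2 and 3.1 hold, with $a,b\in C^2$.

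1. *SAR.* If $k<\min\{d,q-1\}$, then for Lebesgue-almost every $Q\in\mathcal Q$, separation holds with $a$ replaced by $a+Q$, simultaneously for all $e$ and $\pi$. If $k\ge\min\{d,q-1\}$ and $\tau_0\ne0$, the ATE is not identified.
2. *SCAR.* Suppose also that $e$ is a $C^1$ function of $Z$. If $k<\min\{d,q\}$, separation holds with $a$ replaced by $a+Q$ for almost every $Q\in\mathcal Q$. If $k\ge\min\{d,q\}$ and $\tau_0\ne0$, the ATE is not identified.

All small $Q$ correspond to actual distributions when $\mathcal Z$ is bounded and $a$ stays in a compact subset of the interior of the convex hull of the outcome space.

For a continuous outcome, $q$ can be chosen as large as desired, and the threshold is simply $k<d$. For a single index and $d\ge2$, a discrete outcome needs three values under SCAR and four under SAR.

### 3.3 Examples

In the following cases no genericity is needed.

**Corollary 3.4 (Two single-index arms).** In the setting of Theorem 3.2, let $k=1$, $Z=(Z_1,Z_2)$, $a=A(Z_1)$ and $b=B(Z_2)$. Suppose that $A$ and $B$ are nonconstant real-analytic curves on open intervals and that $\tau\not\equiv0$. Then the ATE is identified if and only if the two curves do not lie in a common plane. In that case $P_0$ is separated.

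For example, let $Y(j)=\mu_j(X)+\epsilon_j$. The errors are independent of $X$ and have arbitrary, possibly different, laws with three moments. With $W=(Y,Y^2,Y^3)$, the curve $B$ is an affine image of $(z,z^2,z^3)$ and lies in no plane. The ATE is therefore identified, for every $e$ and $\pi$, whenever $Z=(\mu_1(X),\mu_0(X))$ satisfies Assumption 3.1.

A constant additive effect gives $\rho\le2$ and is not identified under SAR. Under SCAR, variation in the propensity score can take the place of effect heterogeneity.

**Proposition 3.5.** Suppose that SCAR and Assumptions 2.1, 2.2 and 3.1 hold. If $(Z,e(X))$ has a joint density and $\mathbb P(\rho(Z)\ge k+1)>0$, then $P_0$ is separated.

For a nonzero constant additive effect in the example, $Z=\mu_0(X)$ and $W=(Y,Y^2)$ give $\rho=2=k+1$.

## 4 Semiparametric efficient ATE estimation under the censoring setting

### 4.1 Efficient influence function and efficiency

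For estimation, we take the unknown set to be a smooth graph. Assumption 3.1 is not imposed unless stated. Let $\mathcal X$ be the support of $X$. Let $\mathcal H$ be the constant functions under SCAR, and all continuous functions on $\mathcal X$ under SAR.

**Assumption 4.1 (Smooth index model).**

- $\mathcal X$ is compact and $\gamma\in\mathcal H$.
- $W(1)$ and $W(0)$ take values in a compact subset of $(-L,L)^q$, and their conditional covariance matrices are at least $\kappa I$. Moreover, $F_1(\cdot\mid X)\ll F_0(\cdot\mid X)$ a.s.
- $b=(\theta,G(\theta))$ for an unknown measurable $\theta:\mathcal X\to\mathbb R^k$ and an unknown $G:[-L,L]^k\to\mathbb R^{q-k}$. The derivatives of $G$ of order $s-1$ are Lipschitz, for an integer $s>1+k/2$.

Define
$$N=[-\partial G(\theta),\ I_{q-k}],\qquad v=\frac{\pi(a-b)}{1-e},\qquad \xi=Nv .$$
To first order, a change $h$ in $\gamma$ moves the implied untreated mean by $-hv$. The vector $\xi$ measures the part of this movement that leaves the graph.

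**Assumption 4.2 (Relevance).** Under SCAR, $\xi$ is not a.s. equal to a function of $\theta$. Under SAR, $|\xi|\ge\kappa$ and $\mathbb E[\Pi\mid\theta]\succeq\kappa I$ a.s., where $\Pi=I-\xi\xi^\top/|\xi|^2$.

The two residuals
$$R_1=\frac{O\,\ell^\top(W-a)}{\pi},\qquad R_0=\frac{(1-\gamma O)(W-b)}{1-e}$$
have conditional mean zero given $X$. For $\alpha:\mathcal X\to\mathbb R^{q-k}$, put
$$\Psi_\alpha=\tau(X)-\tau_0+R_1-(\ell+N^\top\alpha)^\top R_0 .$$
Let $\mathcal A$ be the set of square-integrable $\alpha$ such that
$$\mathbb E[\alpha\mid\theta]=0,\qquad \mathbb E\big[h\,(\ell^\top v+\alpha^\top\xi)\big]=0\quad\text{for all }h\in\mathcal H. \tag{3}$$
Influence functions and regularity refer to the submodels of Appendix C, which perturb every component of the model.

**Lemma 4.3 (Influence functions).** Under Assumptions 2.1 and 4.1, the influence functions of $\tau_0$ are exactly $\{\Psi_\alpha:\alpha\in\mathcal A\}$.

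In particular, no regular estimator exists if $\mathcal A$ is empty (van der Vaart, 1998, Theorem 25.32). To describe the best $\alpha$, let
$$\Sigma=N\operatorname{Var}(R_0\mid X)N^\top,\qquad \sigma=N\operatorname{Cov}(R_0,\ R_1-\ell^\top R_0\mid X).$$
Under SCAR, write $f^\circ=f-\mathbb E[\Sigma^{-1}\mid\theta]^{-1}\mathbb E[\Sigma^{-1}f\mid\theta]$ and set
$$\alpha^*=\Sigma^{-1}\left(\sigma^\circ-\frac{\mathbb E[\ell^\top v+\xi^\top\Sigma^{-1}\sigma^\circ]}{\mathbb E[\xi^{\circ\top}\Sigma^{-1}\xi^\circ]}\,\xi^\circ\right).$$
Under SAR, set $\alpha^*=\bar\alpha-K\,\mathbb E[K\mid\theta]^{-1}\mathbb E[\bar\alpha\mid\theta]$, where
$$K=\Sigma^{-1}-\frac{\Sigma^{-1}\xi\xi^\top\Sigma^{-1}}{\xi^\top\Sigma^{-1}\xi},\qquad \bar\alpha=K\sigma-\frac{(\ell^\top v)\,\Sigma^{-1}\xi}{\xi^\top\Sigma^{-1}\xi}.$$

**Theorem 4.4 (Efficiency bound).** Under Assumptions 2.1, 4.1 and 4.2, $\alpha^*$ is bounded and $\Psi_{\alpha^*}$ is the efficient influence function. Every regular estimator has asymptotic variance at least $V^*=\mathbb E[\Psi_{\alpha^*}^2]$.

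**Remark (Orthogonality to the propensity score).** Under SAR, the second condition in (3) says that treatment has no conditional mean effect on the synthetic outcome $(\ell+N^\top\alpha)^\top W$. An error in the labeling probability therefore has no first-order effect. The first condition ensures that the substitution adds no first-order bias of its own.

### 4.2 Semiparametric efficient estimator

Let $T=(O,OW,W)$, $\eta=\mathbb E[T\mid X]$ and $\Omega=\operatorname{Var}(T\mid X)$. Both $\eta$ and $\Omega$ are estimable by ordinary regression. The model gives
$$\eta=m(a,b,e,\gamma):=\big(e/\gamma,\ \ ea/\gamma,\ \ ea+(1-e)b\big).$$
We use three parameter sets:

- $\mathcal K=[-L,L]^{q+k}\times[\kappa,1-\kappa]$;
- $\mathcal G$, the maps $[-L,L]^k\to\mathbb R^{q-k}$ whose derivatives of orders $0,\dots,s-1$ are bounded by $L$ and $L$-Lipschitz;
- $\Gamma\subset\mathcal H$, a set of functions with values at least one that is compact in the supremum norm.

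Under SAR, $\Gamma$ can be a Hölder ball of any positive exponent. Its entropy plays no role. Choose
$$\frac{s}{4s-2}<\beta<\frac{s}{2s+k},\qquad \delta_n=n^{-\beta},\qquad \nu_n=\frac1{\sqrt n\,\log n}.$$
Split the sample into a fixed number of folds of nearly equal size. On a fold $\mathcal I$, let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ denote the empirical inner product and norm. For each fold, proceed as follows.

**Step 1 (Regressions).** Compute $\hat\eta$ and $\hat\Omega$ from the other folds.

**Step 2 (Fitting the graph).** Minimize
$$\sum_{i\in\mathcal I}\Big|\hat\eta(X_i)-m\big(a_i,(\theta_i,\tilde G(\theta_i)),e_i,\tilde\gamma(X_i)\big)\Big|^2$$
over $\tilde G\in\mathcal G$, $\tilde\gamma\in\Gamma$ and $(a_i,\theta_i,e_i)\in\mathcal K$. Denote a measurable choice of minimizer by hats. Define $\hat b_i,\hat\pi_i,\hat N_i,\hat v_i,\hat\xi_i,\hat R_{1i},\hat R_{0i}$ by substitution, and let
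$$\hat S_i(\alpha)=\ell^\top(\hat a_i-\hat b_i)+\hat R_{1i}-(\ell+\hat N_i^\top\alpha)^\top\hat R_{0i}.$$
This is an affine function of $T_i$. Call its slope vector $\hat\omega_i(\alpha)$.

**Step 3 (Balancing weights).** Choose $(\hat\alpha_i)_{i\in\mathcal I}$ to minimize $\sum_{i\in\mathcal I}\hat\omega_i(\alpha_i)^\top\hat\Omega(X_i)\hat\omega_i(\alpha_i)$, subject to $|\alpha_i|\le\log n$ and
$$\big|\langle\alpha,g(\hat\theta)\rangle_n+\langle\ell^\top\hat v+\alpha^\top\hat\xi,\ h\rangle_n\big|\le\nu_n \tag{4}$$
for every *test pair* $(g,h)$. A test pair has $g\in2\mathcal G$, $h\in\mathcal H$, $\|g(\hat\theta)\|_n\le\delta_n$ and $\|h\|_n\le\delta_n$. This is a convex program. If it is infeasible, set $\hat\alpha=0$.

Pooling the folds, the estimator is
$$\hat\tau_n=\frac1n\sum_{i=1}^n\hat S_i(\hat\alpha_i).$$

### 4.3 Consistency of the propensity score

**Assumption 4.5 (Parameter sets and index distribution).** $G\in\mathcal G$ and $\gamma\in\Gamma$. The law $\mu$ of $\theta(X)$ has a convex support $\Theta$ with nonempty interior. For some $C$, it satisfies $\mu(B(z,2t))\le C\mu(B(z,t))$ for all $z\in\Theta$ and $t>0$.

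The last condition holds if the density is comparable to a nonnegative power of the distance to the boundary of $\Theta$.

**Assumption 4.6 (Nuisance estimators).** For each fold, $\|\hat\eta-\eta\|=o_p(n^{-\beta})$ and $\|\hat\Omega-\Omega\|=o_p(1)$. The matrices $\hat\Omega(x)$ are symmetric, with eigenvalues in a fixed compact subset of $(0,\infty)$.

Any regression method may be used. The lower limit on $\beta$ tends to $1/4$ as $s$ grows.

**Theorem 4.7 (Consistency).** Suppose that $P_0$ is separated and that Assumptions 2.1, 4.1, 4.2, 4.5 and 4.6 hold. Then, on each fold,
$$\|\hat e-e\|_n+\|\hat b-b\|_n=o_p(n^{-\beta}).$$

### 4.4 Asymptotic normality

**Theorem 4.8 (Asymptotic normality and efficiency).** Under the conditions of Theorem 4.7, in both the SCAR and the SAR model,
$$\sqrt n(\hat\tau_n-\tau_0)=\frac1{\sqrt n}\sum_{i=1}^n\Psi_{\alpha^*}(X_i,O_i,W_i)+o_p(1)\ \xrightarrow{\mathrm d}\ \mathcal N(0,V^*).$$
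The estimator is regular and efficient. The sample variance of the $\hat S_i(\hat\alpha_i)$ is consistent for $V^*$.

**Corollary 4.9 (Generic efficiency under SCAR).** In the setting of Theorem 3.3(2), let $k<\min\{d,q\}$ and let $b$ be as in Assumption 4.1. For almost every $Q\in\mathcal Q$, both separation and Assumption 4.2 hold with $a$ replaced by $a+Q$.

Thus, under SCAR and the regularity conditions above, the threshold for generic identification is also the threshold for efficient $\sqrt n$ estimation.

**Remark (A SAR example).** Let $Y(j)\mid X$ be binomial with three trials and success probability $p_j(X)$, where $(p_0,p_1)$ is uniform on $[0.2,0.4]\times[0.6,0.8]$. With normalized falling factorials as features, $b=(p_0,p_0^2,p_0^3)$, and Corollary 3.4 gives separation. Moreover,
$$N(a-b)=(p_1-p_0)^2\,(1,\ p_1+2p_0)^\top .$$
This vector is bounded away from zero, and its direction varies given $p_0$. Hence Assumption 4.2 holds for small enough $\kappa$. The estimator does not use the binomial form.

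## 5 Identification under the case-control setting

In the case-control setting, one sample contains treated units, and an independent unlabeled sample is drawn from the target population. Suppose that the covariate law of the first sample dominates that of the second. The samples then identify $a$ and $\mathbb E[W\mid X]$, so (1) still holds.

Every SAR separation result of Section 3 therefore identifies the ATE, with no knowledge of the propensity score, the class prior or the density ratio. If the treated sample is drawn from the law of $X$ given $D=1$, then $e$ is identified up to a constant factor, and the SCAR separation results apply as well.

## 6 Conclusion

An unknown prognostic index can replace the propensity score in ATE estimation from PU data. We found the exact threshold at which it generically does so, and constructed an efficient estimator.

The estimation theory has limits. It covers the censoring setting, takes $k$ as known, and is pointwise in $P_0$. Step 2 is nonconvex, and we have not studied its computation. Efficiency refers to the model defined by the chosen features. These can describe the whole distribution of a finite outcome, but for a continuous outcome further features may lower the variance.

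## References

- Blanchard, G., Lee, G. and Scott, C. (2010). Semi-supervised novelty detection. *JMLR* 11.
- Chen, X., Hu, Y. and Lewbel, A. (2009). Nonparametric identification and estimation of nonclassical errors-in-variables models without additional information. *Statistica Sinica* 19.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.
- du Plessis, M., Niu, G. and Sugiyama, M. (2015). Convex formulation for learning from positive and unlabeled data. *ICML*.
- Elkan, C. and Noto, K. (2008). Learning classifiers from only positive and unlabeled data. *KDD*.
- Hansen, B. B. (2008). The prognostic analogue of the propensity score. *Biometrika* 95.
- Hartshorne, R. (1977). *Algebraic Geometry*. Springer.
- Henry, M., Kitamura, Y. and Salanié, B. (2014). Partial identification of finite mixtures in econometric models. *Quantitative Economics* 5.
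- Hirose, Y., Narahara, A. and Kanamori, T. (2026). Mixture proportion estimation and weakly-supervised kernel test for conditional independence. arXiv:2604.07191.
- Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.
- Hunt, B., Sauer, T. and Yorke, J. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the AMS* 27.
- Kato, M., Kozai, F. and Inokuchi, R. (2025). PUATE: Efficient ATE estimation from treated (positive) and unlabeled units. arXiv:2501.19345.
- Kennedy, E. (2020). Efficient nonparametric causal inference with missing exposure information. *International Journal of Biostatistics* 16.
- Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.
- Lee, Y. and Choi, Y.-G. (2026). Causal inference with positive-unlabeled treatments. arXiv:2612.06966.
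- Lewbel, A. (2007). Estimation of average treatment effects with misclassification. *Econometrica* 75.
- Li, C., Xu, W. and Sang, P. (2026). Identifiable learning from positive and unlabeled data via a block additive density ratio model. arXiv:2612.47769.
- Mahajan, A. (2006). Identification and estimation of regression models with misclassification. *Econometrica* 74.
- Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge.
- Pottmann, H. and Wallner, J. (2001). *Computational Line Geometry*. Springer.
- Tosh, C., Zhang, B. and Tansey, W. (2025). Inference and estimation with unidentifiable latent treatment effects. arXiv:2502.08776.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
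- Zhou, Y. and Tchetgen Tchetgen, E. (2024). Causal inference with a hidden treatment. arXiv:2405.09080.
- Zubizarreta, J. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *JASA* 110.

## Appendix A. Related work

### A.1 ATE estimation with missing treatments

The closest studies are Kato et al. (2025) and Lee and Choi (2026), discussed in Section 1. Kennedy (2020) requires some labeled controls. Mahajan (2006), Lewbel (2007), and Zhou and Tchetgen Tchetgen (2024) use a designated instrument or proxy. Henry et al. (2014) study mixtures with a known excluded covariate. Assumption 2.2 can be read as an exclusion restriction that applies to one arm only, along unknown directions that vary with $x$.

Chen et al. (2009), Kitamura and Laage (2018), and Tosh et al. (2025) identify related mixtures through additive regression structure in each component. Our model requires no additivity and imposes no structure on the treated component. We know of no earlier threshold or efficiency result for it.

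### A.2 PU learning

The ambiguity (1) is familiar in mixture proportion estimation. It is usually resolved by separability or irreducibility (Elkan and Noto, 2008; Blanchard et al., 2010). Recent alternatives use conditional independence (Hirose et al., 2026) or a block additive log density ratio (Li et al., 2026). These results identify finitely many proportions, whereas SAR leaves a whole function unknown. Using $1-\gamma O$ in place of $1-D$ is the device behind unbiased PU risk estimation (du Plessis et al., 2015).

### A.3 Tools

Focal points of families of lines are classical (Pottmann and Wallner, 2001). Corollary 3.4 adapts the coplanar tangent argument behind the trisecant lemma (Hartshorne, 1977, Section IV.3). Theorem 3.3 uses a transversality argument, with genericity in the sense of Hunt et al. (1992). The estimator combines cross-fitting (Chernozhukov et al., 2018) with approximate balancing (Zubizarreta, 2015; Hirshberg and Wager, 2021).

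## Appendix B. Proofs for Section 3

**Lemma B.1.** Let $F$ be a $C^1$ map on an open subset of $\mathbb R^p$, and let $M$ have Hausdorff dimension at most $k$. Then $\{u:F(u)\in M,\ \operatorname{rank}\partial F(u)\ge j\}$ has Hausdorff dimension at most $p-j+k$.

*Proof.* Near any point of this set, $j$ components of $F$ and $p-j$ coordinates of $u$ form a $C^1$ diffeomorphism. It maps the set into $\bar M\times\mathbb R^{p-j}$, where $\bar M$ is a coordinate projection of $M$. This product has dimension at most $k+p-j$ (Mattila, 1995, Theorem 8.10). Countably many such neighborhoods cover the set. ∎

Taking $p=d+1$ and $j=k+2$ gives dimension at most $d-1$. Projecting onto $z$, we obtain, for any $C^1$ map $F$ on $\mathcal Z\times\mathbb R$:
$$\text{for a.e. }z,\text{ no }\lambda\text{ has both }F(z,\lambda)\in M\text{ and }\operatorname{rank}\partial F(z,\lambda)\ge k+2. \tag{5}$$

For the negative results we use the following construction. Given $\lambda(X)\le1$ uniformly close to one, keep $\pi$, $F_1$ and the law of $X$, and set
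$$1-e'=(1-e)/\lambda,\qquad F_0'=\lambda F_0+(1-\lambda)F_1. \tag{6}$$
Draw the potential outcomes independently of $(D,O)$ given $X$. Then
$$(e'-\pi)F_1+(1-e')F_0'=(e-\pi)F_1+(1-e)F_0,$$
so the observed law is unchanged. Assumption 2.1 holds with a smaller $\kappa$, and the new ATE is $\mathbb E[\lambda\tau]$.

### B.1 Proof of Theorem 3.2

*Part 1.* Take $z_0$ in the open set with $\tau(z_0)\ne0$, and take $\lambda_0<1$ close to one. Put
$$y_0=\ell^\top\Phi(z_0,\lambda_0),\qquad \lambda(z)=\frac{\ell^\top a(z)-y_0}{\tau(z)}.$$
On a neighborhood of $z_0$, $\tau$ has constant sign and $\lambda(z)$ is below and close to one.

The map $b'(z)=\Phi(z,\lambda(z))$ satisfies $\ell^\top b'=y_0$. Hence the range of $\partial b'$ lies in $\operatorname{range}(\partial\Phi)\cap\ell^\perp$. This intersection has dimension at most $k$, because $\operatorname{range}(\partial\Phi)$ has dimension at most $k+1$ and contains $b-a\notin\ell^\perp$.

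Choose a ball in the neighborhood on which $\partial b'$ has constant rank. By the constant rank theorem, its image under $b'$ has dimension at most $k$. Apply (6) with this $\lambda$ on the ball and $\lambda=1$ elsewhere. The new law satisfies Assumption 2.2 and has a different ATE.

*Parts 2 and 3.* Call $\lambda$ *focal* at $z$ if $\operatorname{rank}\partial\Phi(z,\lambda)\le k+1$. By (5), if $\Phi(X,\lambda(X))$ has dimension at most $k$, then $\lambda(X)$ is a.s. focal at $Z$. In particular, $1$ is a.s. focal. Where $a=b$, there is nothing to prove.

Fix $z$ with $a\ne b$ and $\rho\ge k+2$. Project $(1-\lambda)\partial a+\lambda\,\partial b$ onto $(b-a)^\perp$. The resulting matrix is affine in $\lambda$ and has maximal rank $\rho-1$. Some minor of order $\rho-1$ is therefore a nonzero polynomial of degree at most $\rho-1$.

At a focal value the projected matrix has rank at most $k$. By multilinearity, the minor vanishes there to order at least $\rho-1-k$. The number of focal values is thus at most
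$$\frac{\rho-1}{\rho-1-k}\le k+1 .$$
This proves part 2. If $\rho\ge2k+2$, the ratio is below two, so $1$ is the only focal value.

Under (2), for every $\lambda\notin\{0,1\}$, the kernel of $\partial\Phi$ is $(\ker\partial a\cap\ker\partial b)\times\{0\}$. The rank is then the same for all such $\lambda$, so it equals $\rho\ge k+2$. Hence $1$ is the only positive focal value. ∎

### B.2 Proof of Theorem 3.3

We use the following dimension count (van den Dries, 1998, Chapter 4). If every fiber over $\mathbb R$ of a semialgebraic subset of $\mathbb R\times\mathcal Q$ has codimension at least two in $\mathcal Q$, then its projection to $\mathcal Q$ has codimension at least one. In particular, the projection is Lebesgue-null. In the positive parts below, $a$ stands for the perturbed function $a+Q$.

*SAR, positive part.* Let $z'$ be the first $k+1$ coordinates of $z$, and let a bar denote the first $k+2$ coordinates in $\mathbb R^q$. Let $J$ be the square Jacobian of $\bar\Phi$ with respect to $(z',\lambda)$. Call $(z,\lambda)$ *bad* if the Jacobian of $(\bar\Phi,\det J)$ with respect to $(z',\lambda)$ has rank at most $k+1$.

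Fix $z$ and $\lambda\ne1$, and let $H$ be the Hessian of $\bar\Phi$ in $z'$. The value, gradient and Hessian of $Q$ at $z$ can be chosen freely. Hence $Q\mapsto(J,H)$ is affine and onto. A bad point has singular $J$, and there are three cases.

- $J$ has corank at least two. This has codimension four.
- The last column of $J$ is zero. This has codimension $k+2$.
- $J$ has corank one, with right null vector $(u,t)$, $u\ne0$, and left null vector $w$.

In the third case, Jacobi's formula shows that the derivative of $\det J$ along $(u,t)$ is a nonzero multiple of
$$w^\top\big\{H[u,u]+2t\,(\partial_{z'}\bar b-\partial_{z'}\bar a)u\big\}.$$
Badness forces this expression to vanish. Its second term is determined by $J$, so this is a nontrivial affine equation in $H$. Together with $\det J=0$, it gives codimension two.

For fixed $z$, badness is a polynomial condition on $(\lambda,Q)$. By the dimension count, almost every $Q$ has no bad $\lambda\ne1$ at $z$. The set of $(z,Q)$ that admit a bad $\lambda\neq1$ is $\sigma$-compact. By Fubini's theorem, for almost every $Q$, almost every $z$ has no bad $\lambda\ne1$.

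Fix such a $Q$ and any $M$ of dimension at most $k$. Suppose that $\Phi(z,\lambda)\in M$ at a point that is not bad.

- If $\det J\ne0$, then $\bar\Phi\in\bar M$ and $\bar\Phi$ has rank $k+2$.
- If $\det J=0$, then $(\bar\Phi,\det J)\in\bar M\times\{0\}$, and this $C^1$ map has rank at least $k+2$.

By (5), each case occurs only for a null set of $z$. Thus, for almost every $z$, $\Phi(z,\lambda)\in M$ implies $\lambda=1$. This is separation.

*SAR, negative part.* Here $\rho\le\min\{d+1,q\}\le k+1$, so Theorem 3.2(1) applies.

*SCAR, positive part.* Let $b_t(z)=\Phi(z,\lambda_t(z))$. Suppose that $b_t(Z)$ has dimension at most $k$. Lemma B.1 with $j=k+1$ gives $\operatorname{rank}\partial b_t\le k$ almost everywhere, and hence everywhere on $\mathcal Z$ by continuity. Now
$$\partial b_t=(1-\lambda_t)\,\partial a+\lambda_t\,\partial b+(b-a)\,\partial\lambda_t,$$
and $\lambda_t\ne1$ everywhere if $t\ne1$.

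Fix $z_1\ne z_2$ in $\mathcal Z$. A cubic polynomial vanishing at both points can have arbitrary gradients there. So, for $t\ne1$, the affine map $Q\mapsto(\partial b_t(z_1),\partial b_t(z_2))$ is onto. Since $k<\min\{d,q\}$, the two rank conditions have codimension at least two. They are semialgebraic in $(t,Q)$. The dimension count therefore excludes all $t\ne1$ for almost every $Q$.

*SCAR, negative part.* If $k\ge\min\{d,q\}$, every $b_t(Z)$ has dimension at most $k$. For $t<1$ near one, (6) gives an equivalent SCAR law with ATE $\mathbb E[\lambda_t\tau]$. This function of $t$ is analytic on a neighborhood of $(-\infty,1]$. It equals $\tau_0\ne0$ at $t=1$ and tends to zero as $t\to-\infty$. It is therefore not constant on any interval. ∎

### B.3 Proof of Corollary 3.4

If the curves are coplanar, then $\rho\le2$ and Theorem 3.2(1) applies. If $A'(z_1)$, $B'(z_2)$ and $B(z_2)-A(z_1)$ are linearly independent somewhere, they are so almost everywhere by analyticity. Then (2) holds with $\rho=3$, and $P_0$ is separated.

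It remains to show that the curves are coplanar if these vectors are always dependent. Fix $z_1$ with $A'(z_1)\ne0$. Let $u(z_2)$ be the projection of $B(z_2)-A(z_1)$ onto $A'(z_1)^\perp$. Then $u$ and $u'$ are always linearly dependent, so the analytic curve $u$ stays on a line through the origin. Hence $B$ lies in a plane containing the tangent line of $A$ at $z_1$.

If $B$ is not contained in a line, this plane is its affine hull. It does not depend on $z_1$, so it contains $A$. If $B$ is contained in a line, exchange the roles of the curves. Then $A$ lies in a plane containing that line. ∎

### B.4 Proof of Proposition 3.5

For $t\ne1$, $\lambda_t$ is a smooth function of $e$ with nonzero derivative, so $(Z,\lambda_t)$ has a density. For each $z$, the rank of $\partial\Phi(z,\lambda)$ equals $\rho(z)$ at all but finitely many $\lambda$. Hence $\operatorname{rank}\partial\Phi(Z,\lambda_t)\ge k+1$ with positive probability. By Lemma B.1 with $p=d+1$ and $j=k+1$, on this event $\Phi(Z,\lambda_t)$ a.s. avoids any given set of dimension at most $k$. ∎

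## Appendix C. Proofs of Lemma 4.3 and Theorem 4.4

### C.1 Submodels

The law of $(X,D,O,W)$ is determined by $(P_X,e,\gamma,F_1,F_0)$. For small $t$, consider
$$dP_{X,t}=(1+tU_X)\,dP_X,\qquad e_t=e+t\dot e,\qquad \gamma_t=\gamma+th,\qquad dF_{1,t}=(1+tU_1)\,dF_1,$$
$$dF_{0,t}=\big\{1+tU_0+(b_t-b)^\top\operatorname{Var}(W(0)\mid X)^{-1}(W-b)\big\}\,dF_0,$$
where, in this appendix, $b_t=\big(\theta+t\dot\theta,\ (G+tg)(\theta+t\dot\theta)\big)$.

All directions are bounded, $h\in\mathcal H$, and $g$ is a polynomial. The function $U_X$ has mean zero, $U_1$ has conditional mean zero under $F_1$, and $U_0$ is conditionally orthogonal to $(1,W)$ under $F_0$. The mean of $F_{0,t}$ is $b_t$, so these paths stay in the model.

The full-data scores $U$ are bounded and form a linear space. Observed-data scores are their conditional expectations. Therefore a mean-zero, square-integrable $\psi(X,O,W)$ is an influence function exactly when $\mathbb E[\psi U]=\dot\tau_0$ for all these paths.

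### C.2 Proof of Lemma 4.3

Differentiating the conditional mean-zero identities for the residuals gives
$$\mathbb E[R_1U\mid X]=\ell^\top\dot a,\qquad \mathbb E[R_0U\mid X]=\dot b+hv,\qquad \dot b=\big(\dot\theta,\ \partial G(\theta)\dot\theta+g(\theta)\big).$$
For square-integrable $w(X)$, let $\psi_w=\tau(X)-\tau_0+R_1-w^\top R_0$. Then
$$\mathbb E[\psi_wU]-\dot\tau_0=-\mathbb E\big[(w-\ell)^\top\dot b+h\,w^\top v\big]. \tag{7}$$
The contribution of $\dot\theta$ always vanishes exactly when $w-\ell=N^\top\alpha$ for some $\alpha$. The contributions of $g$ and $h$ then always vanish exactly when (3) holds.

It remains to show that every influence function $\psi$ has the form $\psi_w$. Write
$$\chi=\psi-\psi_\ell=O\chi_1(X,W)+(1-O)\chi_0(X,W).$$
By (7), $\chi$ is orthogonal to every score with $\dot b=0$ and $h=0$. We use these scores in turn.

- The scores $(1-D)U_0$ give $\chi_0=c_0(X)+u(X)^\top(W-b)$, $F_0$-a.s., with $u$ square-integrable. Here we use that removing the conditional projection on $(1,W)$ preserves boundedness. Since $F_1\ll F_0$, the identity also holds $F_1$-a.s.
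- The scores $DU_1$ give $\gamma^{-1}\chi_1+(1-\gamma^{-1})\chi_0=c_1(X)$, $F_1$-a.s.
- The scores $\dot e\,(D-e)/\{e(1-e)\}$ give $c_1=c_0$.
- The scores $U_X$, together with $\mathbb E\chi=0$, give $c_0=0$.

Hence $\chi=(1-\gamma O)\,u^\top(W-b)=(1-e)\,u^\top R_0$, as required. ∎

### C.3 Proof of Theorem 4.4

We have $\operatorname{Var}(R_0\mid X)\succeq\operatorname{Var}(W(0)\mid X)$ and $NN^\top\succeq I$. So $\Sigma$ is bounded and $\Sigma\succeq\kappa I$.

Under SCAR, the denominator in $\alpha^*$ is positive by Assumption 4.2. Under SAR,
$$u^\top Ku=\min_t\,(u+t\xi)^\top\Sigma^{-1}(u+t\xi)\ge c\,|\Pi u|^2$$
for some $c>0$, so $\mathbb E[K\mid\theta]$ is uniformly positive definite. In both cases $\alpha^*$ is well defined and bounded.

Under SCAR we have $\mathbb E[\Sigma^{-1}f^\circ\mid\theta]=0$. Under SAR we have $K\xi=0$ and $\xi^\top\bar\alpha=-\ell^\top v$. These identities give $\alpha^*\in\mathcal A$. The definitions also give
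$$\Sigma\alpha^*-\sigma=g^*(\theta)+h^*\xi, \tag{8}$$
with $g^*$ and $h^*$ bounded and measurable, and $h^*$ constant under SCAR.

Up to a constant, $\mathbb E\Psi_\alpha^2=\mathbb E[\alpha^\top\Sigma\alpha-2\sigma^\top\alpha]$. By (3), the right side of (8) is orthogonal to $\alpha-\alpha^*$ for every $\alpha\in\mathcal A$. Thus $\Psi_{\alpha^*}$ is the influence function of least variance. The lower bound follows from the convolution theorem (van der Vaart, 1998, Theorem 25.20). ∎

## Appendix D. Proofs of Theorems 4.7 and 4.8 and Corollary 4.9

Fix a fold $\mathcal I$. Let $\mathcal F$ be generated by the other folds and by $(X_i)_{i\in\mathcal I}$. The fitted parameters and weights are $\mathcal F$-measurable. Pointwise $O(\cdot)$ bounds have deterministic constants that do not depend on $i$. We write "w.h.p." for "with probability tending to one."

The logarithm of the supremum-norm $\epsilon$-covering number of $2\mathcal G$ is $O(\epsilon^{-k/s})$. For its first derivatives it is $O(\epsilon^{-k/(s-1)})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

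### D.1 Two lemmas

**Lemma D.1.** Suppose that a uniformly bounded class has supremum-norm entropy $O(\epsilon^{-p})$. Then w.h.p., for all $f$ in the class, each of $\|f\|$ and $\|f\|_n$ is at most twice the other plus $Cn^{-1/(2+p)}$.

*Proof.* Put $u=n^{-1/(2+p)}$. There is a $u$-net with $\exp\{O(nu^2)\}$ elements. For each element, Bernstein's inequality gives
$$\mathbb P\Big(\big|\|f\|_n^2-\|f\|^2\big|>\tfrac12\|f\|^2+Au^2\Big)\le2\exp(-cAnu^2).$$
Take $A$ large, apply a union bound, and pass from the net to the class. ∎

**Lemma D.2.** For $g\in2\mathcal G$, we have $\|\partial g(\theta)\|\le C\|g(\theta)\|^{1-1/s}$.

*Proof.* For $t\le1$, cover $\Theta$ with bounded overlap by convex sets $B=B(z,t)\cap\Theta$, where $z\in\Theta$ and the balls are closed. Each $B$ contains a ball of radius $ct$. Let $P$ be the Taylor polynomial of $g$ at $z$ of degree $s-1$. On $B$ we have $|g-P|\le Ct^s$ and $|\partial g-\partial P|\le Ct^{s-1}$.

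By scaling and equivalence of norms on polynomials, $\sup_B|\partial P|\le Ct^{-1}\sup_B|P|$. Shrinking the inscribed ball toward a maximizer of $|P|$ therefore gives a ball in $B$, of radius $c't$, on which $|P|\ge\frac12\sup_B|P|$. By the doubling condition in Assumption 4.5, this ball has measure at least $c''\mu(B)$. Hence
$$\int_B|\partial g|^2\,d\mu\le Ct^{-2}\int_B|g|^2\,d\mu+Ct^{2s-2}\mu(B).$$
Sum over the cover and optimize over $t\le1$. ∎

### D.2 Proof of Theorem 4.7

Write $\hat h=\hat\gamma-\gamma$ and $\hat g=\hat G-G$, and define
$$\bar\eta_i=m(\hat a_i,\hat b_i,\hat e_i,\hat\gamma(X_i)),\qquad \varepsilon_i=|\bar\eta_i-\eta(X_i)|,\qquad \Delta_i=\varepsilon_i+|\hat h(X_i)|.$$
The true parameters are feasible in Step 2. With the conditional Markov inequality, this gives $\|\varepsilon\|_n\le2\|\hat\eta-\eta\|_n=o_p(\delta_n)$.

*Uniform consistency.* Define
$$\Lambda_{\tilde\gamma,\tilde G}(x)=\min_{(a',\theta',e')\in\mathcal K}\big|\eta(x)-m\big(a',(\theta',\tilde G(\theta')),e',\tilde\gamma(x)\big)\big|.$$
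It is Lipschitz in $(\tilde\gamma,\tilde G)$ for the supremum norm, uniformly in $x$. A uniform law of large numbers therefore holds over the compact set $\Gamma\times\mathcal G$. Since $\Lambda_{\hat\gamma,\hat G}(X_i)\le\varepsilon_i$, we get $\|\Lambda_{\hat\gamma,\hat G}\|=o_p(1)$.

Suppose that $\|\Lambda_{\tilde\gamma,\tilde G}\|=0$. Then a.s. $\tilde\gamma\pi\le1-\kappa$, and $\Phi\big(X,(1-e)/(1-\tilde\gamma\pi)\big)$ lies on the graph of $\tilde G$. By separation, this point equals $b$. Hence $\tilde G=G$ on $\Theta$, and $(\tilde\gamma-\gamma)(a-b)=0$ a.s.

Assumption 4.2 gives $a\ne b$ a.s. under SAR, and with positive probability under SCAR. In both cases, $\tilde\gamma=\gamma$ on $\mathcal X$. Since $\Gamma\times\mathcal G$ is compact in $C^0\times C^1$, and $\Theta$ is the closure of its interior, we conclude that
$$\sup_{\mathcal X}|\hat h|+\sup_\Theta|\partial\hat g|=o_p(1). \tag{9}$$

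*Linearization.* Solving $\bar\eta=m(\hat a,\hat b,\hat e,\hat\gamma)$ for the parameters involves only denominators bounded away from zero. So $\hat\pi,\hat a,\hat e,\hat b,\hat v$ have errors $O(\Delta)$, while $\hat N$ and $\hat\xi$ have errors $O(\Delta+|\partial\hat g(\theta)|)$. Direct calculation gives
$$\mathbb E[\hat R_0\mid\mathcal F]=\frac{(1-\hat\gamma\pi)(b-\hat b)-\hat h\,\pi(a-b)}{1-\hat e}=b-\hat b-\hat h\hat v+O(\Delta^2). \tag{10}$$
Taylor's theorem gives
$$\hat N(b-\hat b)=G(\theta)-\hat G(\hat\theta)-\partial\hat G(\hat\theta)(\theta-\hat\theta)=-\hat g(\theta)+O(\Delta^2). \tag{11}$$
The left side of (10) is $O(\varepsilon)$, because $\hat R_0$ is an affine function of $T$ with bounded coefficients that vanishes at $T=\bar\eta$. Multiplying (10) by $\hat N$ and using (11) and (9), we obtain
$$\|\hat g(\theta)+\hat h\xi\|_n\le C\|\varepsilon\|_n+o_p(1)\|\hat h\|_n. \tag{12}$$

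*Inverting the linearization.* We claim that w.h.p., uniformly over $g\in2\mathcal G$ and $h\in\Gamma-\gamma$,
$$\|g(\theta)\|_n+\|h\|_n\le C\|g(\theta)+h\xi\|_n+Cn^{-s/(2s+k)}. \tag{13}$$

Under SCAR, $\|g(\theta)+h\xi\|\ge|h|\,\|\xi-\mathbb E[\xi\mid\theta]\|$. Lemma D.1 for the class $\{g(\theta)+h\xi\}$ then bounds $|h|$. The triangle inequality bounds $\|g(\theta)\|_n$.

Under SAR, $\|g(\theta)+h\xi\|_n\ge\|\Pi g(\theta)\|_n$ and $\|\Pi g(\theta)\|^2\ge\kappa\|g(\theta)\|^2$. Lemma D.1 for $\{\Pi g(\theta)\}$ and $\{g(\theta)\}$ then bounds $\|g(\theta)\|_n$. Finally, $\kappa|h|\le|g(\theta)+h\xi|+|g(\theta)|$ pointwise. This proves (13).

Since $n^{-s/(2s+k)}=o(\delta_n)$, (12) and (13) yield
$$\|\Delta\|_n+\|\hat g(\theta)\|_n=o_p(\delta_n). \tag{14}$$
The errors of $\hat e$ and $\hat b$ are $O(\Delta)$, so the theorem follows. ∎

### D.3 Proof of Theorem 4.8

Put $\bar\delta_n=\delta_n^{1-1/s}$. The lower limit on $\beta$ gives $\delta_n\bar\delta_n\log n=o(\nu_n)$. The upper limit gives $n^{-(s-1)/(2s-2+k)}\le\bar\delta_n$.

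By (14), $(\hat g,\hat h)$ is w.h.p. a test pair. By (14) and Lemmas D.1 and D.2, w.h.p. every test pair satisfies $\|g(\theta)\|\le C\delta_n$ and $\|\partial g(\theta)\|_n\le C\bar\delta_n$. Taylor's theorem and the Cauchy–Schwarz inequality then give
$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}|g(\hat\theta_i)-g(\theta(X_i))|\le C\big(\|\partial g(\theta)\|_n\|\Delta\|_n+\|\Delta\|_n^2\big)\le C\delta_n\bar\delta_n. \tag{15}$$

*The weights $\alpha^*(X_i)$ are feasible.* We use Lemma 3.4.2 of van der Vaart and Wellner (1996). For a uniformly bounded class with $L_2$ norms below $\delta$ and bracketing integral $\mathcal J(\delta)$, it bounds the expected supremum of the empirical process by
$$C\mathcal J(\delta)\Big\{1+\frac{\mathcal J(\delta)}{\delta^2\sqrt n}\Big\}.$$
Apply it to the functions $\alpha^{*\top}g(\theta)$ with $g\in2\mathcal G$ and $\|g(\theta)\|\le C\delta_n$. They have mean zero by (3). Here $\mathcal J=O(\delta_n^{1-k/(2s)})$, and the factor in braces is bounded because $\beta<s/(2s+k)$. With (15), uniformly over test pairs,
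$$|\langle\alpha^*,g(\hat\theta)\rangle_n|=O_p\big(n^{-1/2}\delta_n^{1-k/(2s)}+\delta_n\bar\delta_n\big)=o_p(\nu_n).$$

In the second term of (4), replacing $(\hat v,\hat\xi)$ by $(v,\xi)$ costs $O_p(\delta_n\bar\delta_n)$. By (3), what remains is zero under SAR and $O_p(\delta_nn^{-1/2})$ under SCAR. Since $\alpha^*$ is bounded, it is feasible w.h.p.

*The estimated weights converge.* Let $u=\hat\alpha-\alpha^*$. The coefficient of $W$ in $\hat\omega_i(\alpha)$ is $-(\ell+\hat N_i^\top\alpha)/(1-\hat e_i)$. Hence the summands in Step 3 are uniformly strongly convex quadratics.

Their gradients at $\alpha^*$ are bounded. By (9), (14) and Assumption 4.6, they differ from $2(\Sigma\alpha^*-\sigma)$ by $o_p(1)$ in $\|\cdot\|_n$. The objective at $\hat\alpha$ is w.h.p. at most its value at $\alpha^*$. Therefore $\|u\|_n=O_p(1)$ and, by (8),
$$c\|u\|_n^2\le2\,|\langle g^*(\theta)+h^*\xi,\ u\rangle_n|+o_p(1).$$

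Given $\epsilon>0$, choose a polynomial $g$ and $h\in\mathcal H$ within $\epsilon$ of $g^*$ and $h^*$ in $L_2$. Then
$$\|g^*(\theta)+h^*\xi-g(\hat\theta)-h\hat\xi\|_n\le C\epsilon+o_p(1).$$
For a small constant $c'$, $(c'\delta_ng,\ c'\delta_nh)$ is a test pair. Both $\hat\alpha$ and $\alpha^*$ satisfy (4) w.h.p., so
$$|\langle g(\hat\theta)+h\hat\xi,\ u\rangle_n|\le\frac{2\nu_n}{c'\delta_n}\to0.$$
Thus $c\|u\|_n^2\le C\epsilon\|u\|_n+o_p(1)$. Since $\epsilon$ is arbitrary, $\|\hat\alpha-\alpha^*\|_n=o_p(1)$.

*Expansion.* Write $\hat S_i=\hat S_i(\hat\alpha_i)$, and let $\omega_i$ be the slope of $\Psi_{\alpha^*}$ in $T$ at $X_i$. Then
$$\hat S_i-\tau_0-\Psi_{\alpha^*,i}=\big\{\mathbb E[\hat S_i\mid\mathcal F]-\tau(X_i)\big\}+\{\hat\omega_i(\hat\alpha_i)-\omega_i\}^\top\{T_i-\eta(X_i)\}.$$
Given $\mathcal F$, the last terms are independent with mean zero. Also $\|\hat\omega(\hat\alpha)-\omega\|_n=o_p(1)$. Their average is therefore $o_p(n^{-1/2})$ by Chebyshev's inequality.

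For the first term, note that $\mathbb E[\hat R_1\mid\mathcal F]=\ell^\top(a-\hat a)+O(\Delta^2)$. Together with (10) and (11), this gives
$$\mathbb E[\hat S\mid\mathcal F]-\tau(X)=\hat\alpha^\top\hat g(\theta)+\hat h\,(\ell^\top\hat v+\hat\alpha^\top\hat\xi)+O(\Delta^2\log n).$$
Replace $\hat g(\theta)$ by $\hat g(\hat\theta)$ using (15), and apply (4) to the test pair $(\hat g,\hat h)$. The absolute value of the fold average is w.h.p. at most
$$\nu_n+C\delta_n\bar\delta_n\log n=o(n^{-1/2}).$$

Summing over the folds proves the expansion, and the central limit theorem gives the limit. Regularity follows from Lemma 4.3 and Le Cam's third lemma. Finally,
$$|\hat S-\tau_0-\Psi_{\alpha^*}|\le C\big(|u|+\Delta+|\partial\hat g(\theta)|\big),$$
and the right side is $o_p(1)$ in $\|\cdot\|_n$. This proves consistency of the sample variance. ∎

### D.4 Proof of Corollary 4.9

Separation is Theorem 3.3(2). The $Q$ for which $\xi$ is a.s. a function of $\theta$ form an affine subspace of $\mathcal Q$, possibly empty. It suffices to show that this subspace is not all of $\mathcal Q$.

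If it were, $\pi NQ(Z)/(1-e)$ would be a function of $\theta$ for every $Q$. Take $Q=(0,\dots,0,1)$ and $Q=(0,\dots,0,z_j)$, and divide the last coordinates. This shows that $Z$ would be a.s. a function of $\theta$.

But $\theta$ is a $C^1$ map of $Z$ into $\mathbb R^k$, with $k<d$. On an open set where it has constant rank, it depends on at most $k$ of $d$ suitable local coordinates. The remaining coordinates have a conditional density given these, so they are not functions of $\theta$. This is a contradiction. ∎
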